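# On the Stability and PAC-Bayes Generalization of Nonlinear Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayes theory controls a hypothesis drawn from a data-dependent posterior, and it also controls the posterior mean. Many learners use the posterior nonlinearly: they take its Bayes action, solve the game that it defines, or train on the data that it weights. We prove that these deterministic rules have generalization gap $O(\sqrt{\mathrm{KL}/m})$ on $m$ examples, however the posterior is chosen. The result covers regularized convex minimization and convex-concave games without smoothness, as well as unrolled gradient methods. It has no logarithmic factors, and it depends on neither the dimension nor the number of hypotheses. It also applies when a training set is reweighted using that same set. The proof converts an on-average argument stability property into a chaining bound. Lower bounds show that the rates are optimal up to a universal constant.

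**Keywords:** PAC-Bayes bounds, nonlinear aggregation, algorithmic stability, learning theory

## 1. Introduction

An aggregation rule turns a distribution $Q$ on a hypothesis space $\mathcal H$ into one decision. Learning $Q$ then leads to the nested problem

$$
\begin{aligned}
&\min_Q\ \mathcal R(Q):=\mathbb E_z\big[f(w(Q,z);z)\big]\\
&\text{s.t. }\ w(Q,z)=\arg\min_{w\in\mathbb R^d}\Big\{\int c(w;h,z)\,Q(dh)+r(w)\Big\},
\end{aligned}\tag{1}
$$

where $f$ is the evaluation loss, $c(w;h,z)$ is the cost that hypothesis $h$ assigns to decision $w$, and $r$ is a regularizer. In supervised learning, $c$ depends on the example $z$ only through its input.

A quadratic cost gives the posterior mean. Other costs give expectiles, regularized medians, robust ensembles and general Bayes actions. When $h$ indexes training examples or data sources, (1) is the problem of learning how to weight data. Adversarial and robust formulations replace the minimization by a game:

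$$
w(Q,z)=(w_1,w_2)\ \text{ solves }\ \min_{w_1}\max_{w_2}\Big\{\int c(w_1,w_2;h,z)\,Q(dh)+r_1(w_1)-r_2(w_2)\Big\}.\tag{2}
$$

For the posterior mean, choosing $Q$ from $m$ examples costs $O(\sqrt{\mathrm{KL}(Q\|P)/m})$, where $P$ is a fixed prior. The standard proofs rely on linearity in $Q$. The solutions of (1) and (2) are nonlinear in $Q$ and need not be differentiable.

| References | Rule | Choice of weights | Gap |
|---|---|---|---|
| McAllester (1999) | Random draw | Arbitrary | $\tilde O(\sqrt{\mathrm{KL}/m})$ |
| Meir and Zhang (2003); Kakade et al. (2008) | Posterior mean | Arbitrary | $O(\sqrt{\mathrm{KL}/m})$ |
| Langford et al. (2001) | Majority vote with a margin | Arbitrary | $\tilde O(\sqrt{\mathrm{KL}/m})$ |
| Mansour et al. (2021) | Minimization over $n$ weighted sources | Arbitrary | $\tilde O(\sqrt{n/m})$ |
| Shen et al. (2026) | Minimax training with $n$ hyperparameters | Arbitrary | $\tilde O(\sqrt{n/m})$ |
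| Bao et al. (2021) | Unrolled training | $T$ steps of SGD | $\tilde O(T^a/m)$, $0<a<1$ |
| This paper | Minimization, minimax, unrolled training | Arbitrary | $O(\sqrt{\mathrm{KL}/m})$ |

*Table 1. Guarantees for learned weights. Lipschitz, margin and curvature constants are suppressed, and the assumptions differ between rows.*

### 1.1 Related Work

*PAC-Bayes bounds for deterministic predictors.* For a convex loss, Jensen's inequality bounds the risk of the posterior mean by that of a random draw (see Alquier, 2024). This does not credit the aggregate for fitting better than its members. Meir and Zhang (2003) and Kakade et al. (2008) bound the gap of the mean itself through the Rademacher complexity of a relative-entropy ball. Vector contraction (Maurer, 2016) extends their argument to Lipschitz functions of a vector-valued mean. Margin bounds instead approximate a vote by a small random committee (Schapire et al., 1998; Langford et al., 2001), at the price of logarithmic factors.

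*Generalization of learned data weights.* Mansour et al. (2021) cover the simplex of source weights, and Shen et al. (2026) treat a lower-level game with a penalty governed by the number of hyperparameters. These bounds become vacuous when there are more weights than evaluation examples. Bao et al. (2021) use stability of the upper-level optimizer, so their guarantee weakens as that optimizer runs longer.

*Stability and chaining.* Our stability notion is a relative of the on-average argument stability of Lei and Ying (2020), with the posterior resampled in place of one example. We combine it with information-theoretic chaining (Audibert and Bousquet, 2007; Asadi et al., 2018). Scale-indexed variational functionals appear in van Handel (2018) and Pathak and Zhivotovskiy (2026). Liu (2025) relates expected suprema to rate-distortion integrals.

For finite $\mathcal H$, Maurey's sampling argument and Dudley's integral are the natural route to a bound polylogarithmic in $|\mathcal H|$. Covering estimates of this type cannot by themselves give the exact order. They also hold for convex hulls in $\ell_p$ with $2<p<\infty$, where the corresponding sharp chaining bound is false (Zhang and Zhao, 2026). To our knowledge, the following question has not been answered:

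> ***Does nonlinear aggregation of a learned posterior generalize at exactly the rate of linear averaging?***

### 1.2 Contributions

We answer this question affirmatively for rules (1) and (2) and for their gradient approximations.

- **A PAC-Bayes theorem for stable rules.** Every $\beta$-stable rule has gap $O(\ell\beta\sqrt{\mathrm{KL}/m})$ under any $\ell$-Lipschitz loss (Theorem 1). The loss may be nonconvex and $\mathcal H$ may be infinite.
- **Stability of standard rules.** Rules (1) and (2) have $\beta=G/\mu$, where $G$ bounds the cost subgradients and $\mu$ is the regularization strength. Unrolled convex training has $\beta=G\eta K$ after $K$ steps of size $\eta$ (Theorems 2 and 3).
- **Reweighting without held-out data.** A bound of the same form holds when the training weights are an arbitrary function of the training set (Theorem 4).
- **Matching lower bounds.** Both rates are optimal. Lipschitz dependence on $Q$ alone gives no such guarantee (Theorem 5).

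## 2. Problem Formulation

Let $S=(z_1,\dots,z_m)$ be an i.i.d. sample. The space $\mathcal H$ has a countably generated $\sigma$-algebra and carries a prior $P$. A learner is any possibly randomized map from $S$ to a posterior $\widehat Q$. Its generalization gap is $\mathbb E[\mathcal R(\widehat Q)-\mathcal R_S(\widehat Q)]$, where

$$
\mathcal R_S(Q)=\frac1m\sum_{j=1}^m f(w(Q,z_j);z_j).
$$

We assume that the risks are measurable and integrable. Vector norms are Euclidean, and $C$ denotes a universal constant. For random vectors, write

$$
\operatorname{Cov}(U,V)=\mathbb E\langle U-\mathbb EU,V-\mathbb EV\rangle,\qquad \operatorname{Var}(U)=\operatorname{Cov}(U,U).
$$

### 2.1 Aggregation Algorithms

We describe the rules for a fixed $z$ and suppress it from the notation.

**Exact aggregation.** Given set-valued operators $B$ and $F_h$, the output satisfies

$$
0\in B(w(Q))+\int g(Q,h)\,Q(dh),\qquad g(Q,h)\in F_h(w(Q)),\tag{3}
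$$

for some measurable selection $g(Q,\cdot)$. For convex Lipschitz costs, this is the optimality condition of (1), with $F_h=\partial c(\cdot;h)$ and $B=\partial r$. For (2), take $F_h=\partial_1c\times\partial_2(-c)$ and $B=\partial r_1\times\partial r_2$. Convex constraints can be included in the regularizers.

**Unrolled aggregation.** Given single-valued $F_h$, a closed convex set $\mathcal W$ and a fixed $w_0\in\mathcal W$, the output is $w(Q)=w_K$, where

$$
w_{k+1}=\Pi_{\mathcal W}\Big(w_k-\eta\int F_h(w_k)\,Q(dh)\Big).\tag{4}
$$

This includes projected gradient descent and gradient descent-ascent.

**Self-weighted training.** Here $\mathcal H$ is the example space. The learner chooses a probability vector $\widehat\lambda=\widehat\lambda(S)$ and applies an aggregation rule to $\widehat Q=\sum_j\widehat\lambda_j\delta_{z_j}$. Trimming, outlier filtering and data pruning have this form.

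### 2.2 Excess Risk Decomposition

Let $\mathcal Q_\kappa=\{Q:\mathrm{KL}(Q\|P)\le\kappa\}$. For any learner with values in $\mathcal Q_\kappa$,

$$
\mathbb E\mathcal R(\widehat Q)-\inf_{\mathcal Q_\kappa}\mathcal R
\le \mathbb E\big[\mathcal R(\widehat Q)-\mathcal R_S(\widehat Q)\big]
+\mathbb E\Big[\mathcal R_S(\widehat Q)-\inf_{\mathcal Q_\kappa}\mathcal R_S\Big].
$$

The last term is the optimization error. Our bounds on the first term hold for every learner, so they can be combined with any optimization guarantee.

### 2.3 Preliminaries

**Assumption 1** (Lipschitz evaluation). For every $z$, the function $f(\cdot;z)$ is $\ell$-Lipschitz on the set of possible outputs.

**Assumption 2** (Monotone costs). Each $F_h$ is monotone, and all its values have norm at most $G$. The operator $B$ is $\mu$-strongly monotone: $\langle v-v',w-w'\rangle\ge\mu\|w-w'\|^2$ whenever $v\in B(w)$ and $v'\in B(w')$. Monotonicity is the same condition with $\mu=0$.

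**Definition 1** (On-average argument stability in the posterior). A rule $Q\mapsto w(Q)$ is *$\beta$-stable* if there are vectors $A(Q,h)$ in a finite-dimensional Euclidean space, measurable in $h$ and of norm at most $\beta$, with the following property. Let $\mathbf Q$ be any random posterior taking finitely many values. Draw $H\sim\mathbf Q$ and put $a(H)=\mathbb E[A(\mathbf Q,H)\mid H]$. Then

$$
\operatorname{Var}\big(w(\mathbf Q)\big)\le\operatorname{Var}\Big(\int a\,d\mathbf Q\Big).\tag{5}
$$

A rule depending on $z$ is $\beta$-stable if it is $\beta$-stable for every $z$.

**Remark 1.** With an independent copy $\mathbf Q'$, condition (5) reads

$$
\mathbb E\|w(\mathbf Q)-w(\mathbf Q')\|^2\le\mathbb E\Big\|\int a\,d(\mathbf Q-\mathbf Q')\Big\|^2.
$$

Thus resampling the posterior moves the output no more, on average, than it moves a linear statistic. The statistic depends on the law of $\mathbf Q$, so a fixed contraction inequality does not apply. Taking a law on two points gives

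$$
\|w(Q)-w(Q')\|\le\beta\|Q-Q'\|_1.\tag{6}
$$

## 3. Theoretical Assessments

We first give the general theorem and then apply it to the three algorithms. Table 2 collects the bounds. The proofs are in Appendices B to E.

| Rule | Conditions besides Assumption 1 | Gap, up to a universal constant |
|---|---|---|
| Exact | Assumption 2 | $(\ell G/\mu)\sqrt{\mathrm{KL}/m}$ |
| Unrolled descent | Convex, $L$-smooth, gradients at most $G$, $\eta\le2/L$ | $\ell G\eta K\sqrt{\mathrm{KL}/m}$ |
| Unrolled descent-ascent | Convex-concave, $L$-smooth, gradients at most $G$, $\eta L\sqrt K\le1$ | $\ell G\eta K\sqrt{\mathrm{KL}/m}$ |
| Self-weighted | $\beta$-stable rule | $\ell\beta\sqrt{(1+\mathrm{KL})/m}$ |

*Table 2. Here $\mathrm{KL}$ is the expected divergence from the prior or, in the last row, from uniform weights.*

### 3.1 From Stability to Generalization

**Theorem 1.** *Let the aggregation rule be $\beta$-stable.*

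*(I) Fix $z$ and a finite set of posteriors. Let $(X_Q)$ be a centered process on this set such that*

$$
\mathbb E e^{t(X_Q-X_{Q'})}\le e^{t^2\|w(Q)-w(Q')\|^2/2}\qquad\text{for all }t\in\mathbb R.
$$

*For every random element $\widehat Q$ of the set, with arbitrary dependence on $X$,*

$$
\mathbb EX_{\widehat Q}\le C\beta\sqrt{\mathbb E\,\mathrm{KL}(\widehat Q\|P)}.
$$

*(II) Under Assumption 1, every learner satisfies*

$$
\big|\mathbb E[\mathcal R(\widehat Q)-\mathcal R_S(\widehat Q)]\big|
\le C\ell\beta\sqrt{\frac{\mathbb E\,\mathrm{KL}(\widehat Q\|P)}m}.
$$

*(III) If also $0\le f\le1$, then with probability at least $1-\delta$, simultaneously for all $Q$,*

$$
\mathcal R(Q)\le\mathcal R_S(Q)+C\ell\beta\sqrt{\frac{\mathrm{KL}(Q\|P)}m}+C\sqrt{\frac{\log(2/\delta)}m}.
$$

**Remark 2.** Both risks are those of the deterministic aggregate. The main difficulty is that the linear statistic in (5) changes at every scale of a chaining argument. The proof shows that its coefficients form a martingale, and that one potential function pays for all scales together.

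### 3.2 Generalization Analysis for Exact Aggregation

**Theorem 2.** *Under Assumption 2, rule (3) is $(G/\mu)$-stable. Hence Theorem 1 holds with $\beta=G/\mu$.*

**Remark 3.** A separate regularizer is unnecessary if each cost is $\mu$-strongly convex, with subgradients bounded by $G$, on a convex domain of diameter $D$. Moving a quadratic from $c$ into $r$ gives $\beta\le G/\mu+D$.

**Remark 4.** Let $g$ be a standard Gaussian vector. Applying Theorem 1(I) to $X_Q=\langle g,w(Q)\rangle$ on finite subsets of $\mathcal Q_\kappa$ gives

$$
\mathbb E\sup_{Q\in\mathcal Q_\kappa}\langle g,w(Q)\rangle\le C\frac G\mu\sqrt\kappa .
$$

For example, the Pareto set of $n$ objectives $c_i+r$ consists of their weighted minimizers. It therefore obeys, up to a constant, the same Gaussian width bound as the convex hull of $n$ vectors of norm $G/\mu$.

As another example, retaining at least an $\alpha$-fraction of a data pool has divergence at most $\log(1/\alpha)$. Its cost on an independent evaluation set does not depend on the size of the pool.

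### 3.3 Generalization Analysis for Unrolled Aggregation

**Theorem 3.** *Suppose that, on $\mathcal W$, every $F_h$ is bounded by $G$ and every map $w\mapsto w-\eta F_h(w)$ is $\Lambda$-Lipschitz, where $\Lambda\ge1$. Then rule (4) is $\beta$-stable with*

$$
\beta=G\eta\sum_{k=0}^{K-1}\Lambda^k .
$$

**Remark 5.** For costs that are $L$-smooth on $\mathbb R^d$, one may take $\Lambda=1$ in the convex case with $\eta\le2/L$. One may take $\Lambda=\sqrt{1+\eta^2L^2}$ in the convex-concave case, and $\Lambda=1+\eta L$ in general. The number of iterations spent choosing $Q$ plays no role.

### 3.4 Generalization Analysis for Self-weighted Training

**Theorem 4.** *Let the rule be $\beta$-stable and let Assumption 1 hold. For any weights $\widehat\lambda(S)$ and $\widehat Q=\sum_j\widehat\lambda_j\delta_{z_j}$,*

$$
\big|\mathbb E[\mathcal R(\widehat Q)-\mathcal R_S(\widehat Q)]\big|
\le C\ell\beta\sqrt{\frac{1+\mathbb E\sum_j\widehat\lambda_j\log(m\widehat\lambda_j)}m}.
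$$

**Remark 6.** The empirical risk here is the unweighted one. Any procedure with $\widehat\lambda_j\le1/(\alpha m)$ has gap $O(\ell\beta\sqrt{\log(e/\alpha)/m})$, even if its choice of weights is discontinuous in the data.

### 3.5 Optimality of the Bounds

**Theorem 5.** *Fix $\ell,G,\mu>0$ and put $\beta=G/\mu$.*

*(I) For all $m$ and $\kappa>0$, there are an instance of (1) satisfying Assumptions 1 and 2 and a learner with values in $\mathcal Q_\kappa$ whose gap is at least $\frac12\ell\beta\min\{1,\sqrt{\kappa/m}\}$.*

*(II) For integers $32\le N\le m$, there is a self-weighted instance satisfying the same assumptions, with $\widehat\lambda_j\le2N/m$, whose gap is at least $C^{-1}\ell\beta\sqrt{\log N/m}$.*

*(III) For every $m$, there are a rule with $|w(Q,z)-w(Q',z)|\le2\|Q-Q'\|_1$, a $1$-Lipschitz loss, and a learner with values in $\mathcal Q_{\log2}$ whose gap is at least $1/2$.*

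**Remark 7.** Parts (I) and (II) use linear rules and standard selection arguments. Nonlinearity therefore costs at most a universal constant in the worst case. Part (III) shows that Definition 1 cannot be replaced by its consequence (6).

## 4. Conclusion

Regularized Bayes actions, convex-concave equilibria and unrolled gradient methods obey a PAC-Bayes bound of the same order as the posterior mean. The guarantee holds for every way of selecting the posterior, and it extends to reweighting without held-out data. Our universal constant is large, so the result determines rates and does not yet give useful numerical certificates. It remains open whether the divergence can be replaced by a metric complexity of the family $(F_h)$.

## Appendix A. Standard Tools

We write $I(\cdot\,;\cdot)$ for mutual information, $\operatorname{Ent}$ for Shannon entropy, $\gamma$ for the standard Gaussian law, and $W_2$ for the quadratic Wasserstein distance.

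**(F1) Gibbs variational principle.** We have $\mathbb E_\nu\varphi\le\mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^\varphi$, with equality for $\nu\propto e^\varphi\nu'$.

**(F2) Information identity.** For every law $\nu$,

$$
\mathbb E\,\mathrm{KL}(P_{V|U}\|\nu)=I(U;V)+\mathrm{KL}(P_V\|\nu).
$$

**(F3) Brascamp–Lieb inequality (1976).** If $\rho\propto e^{-W}$, with $W$ smooth and $\nabla^2W\succeq\mathrm{Id}$, then every smooth $\chi\in L^2(\rho)$ satisfies

$$
\operatorname{Var}_\rho(\chi)\le\mathbb E_\rho\langle\nabla\chi,(\nabla^2W)^{-1}\nabla\chi\rangle.
$$

Applied to linear functions under exponential tilts of $\rho$, it gives $\mathbb E_\rho e^{\langle v,u-\mathbb E_\rho u\rangle}\le e^{\|v\|^2/2}$.

**(F4) Gaussian transport and log-Sobolev inequalities** (Talagrand, 1996; Gross, 1975). For $\nu$ with a smooth positive density,

$$
W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)\le\mathbb E_\nu\Big\|\nabla\log\frac{d\nu}{d\gamma}\Big\|^2.
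$$

## Appendix B. A Multiscale Estimate

In this appendix, $\theta$ and $J$ take finitely many values, $\lambda_i(\theta)=\mathbb P(J=i\mid\theta)$, and $A=A(\theta,J)$ is a Euclidean vector. An *observation* is a random variable generated from $\theta$, earlier observations and fresh randomness. In particular, observations are conditionally independent of $J$ given $\theta$.

**Proposition 1.** *Let $M=\mathbb E\|A\|^2+I(\theta;J)$ and $s_k=4^k$. There are finitely valued observations $Z_1,Z_2,\dots$ with the following property. Put $\mathcal F_k=(Z_1,\dots,Z_k)$, with $\mathcal F_0$ trivial, and define*

$$
a_k(i)=\mathbb E[A\mid\mathcal F_k,J=i],\qquad
\xi_k=\sum_i\lambda_i(\theta)a_k(i),\qquad
v_k=\mathbb E\operatorname{Var}(\xi_k\mid\mathcal F_k).
$$

*Then*

$$
\sum_{k\ge0}s_kv_k\le544M,\qquad
\sum_{k\ge0}\frac{I(\theta;\mathcal F_{k+1})}{s_k}\le5800M.
$$

### B.1 Choosing an observation

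We use a version of the information bottleneck (Tishby et al., 1999). Part (c) below is the classical implication from information contraction to maximal correlation (Ahlswede and Gács, 1976).

**Lemma 1.** *Let $\xi$ be a vector function of $\theta$ and let $s\ge1$. There is a finitely valued observation $Z$ such that:*

*(a) $I(\theta;Z)\le sI(J;Z)+s^2\operatorname{Var}(\mathbb E[\xi\mid Z])$.*

*(b) Conditionally on each value of $Z$, every further observation $Y$ satisfies*

$$
I(\theta;Y)\ge sI(J;Y)+s^2\operatorname{Var}(\mathbb E[\xi\mid Y]).
$$

*(c) Conditionally on each value of $Z$, every vector function $c$ satisfies*

$$
\operatorname{Var}(\mathbb E[c(J)\mid\theta])\le\mathbb E\|c(J)\|^2/s.
$$

*Proof.* For a law $\pi$ of $\theta$, set

$$
\Psi(\pi)=-\operatorname{Ent}_\pi(\theta)+s\operatorname{Ent}_\pi(J)+s^2\operatorname{Var}_\pi(\xi).
$$

If $\pi_Y$ is the conditional law of $\theta$ given an observation $Y$, then

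$$
\mathbb E\Psi(\pi_Y)-\Psi(\pi)=I(\theta;Y)-sI(J;Y)-s^2\operatorname{Var}(\mathbb E[\xi\mid Y]).\tag{7}
$$

The function $\Psi$ is continuous on a simplex. By Carathéodory's theorem, its convex envelope $\check\Psi$ is attained at $\pi$ by a finite mixture of laws. Realize these laws as the conditional laws $\pi_Z$ of an observation $Z$. Then $\mathbb E\Psi(\pi_Z)\le\Psi(\pi)$, which proves (a).

Moreover,

$$
\check\Psi(\pi)=\mathbb E\Psi(\pi_Z)\ge\mathbb E\check\Psi(\pi_Z)\ge\check\Psi(\pi),
$$

so $\Psi(\pi_Z)=\check\Psi(\pi_Z)$ almost surely. By Jensen's inequality for $\check\Psi$, expression (7) is nonnegative when $\pi$ is replaced by $\pi_Z$. This proves (b).

For (c), condition on $Z$ and let $\varphi(\theta)$ be real and centered. Take $Y\in\{\pm1\}$ with $\mathbb E[Y\mid\theta]=t\varphi(\theta)$. As $t\to0$,

$$
I(\theta;Y)=\tfrac{t^2}2\mathbb E\varphi^2+O(t^4),\qquad
I(J;Y)=\tfrac{t^2}2\mathbb E\big(\mathbb E[\varphi\mid J]\big)^2+O(t^4).
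$$

Thus (b) gives $\|\mathbb E[\varphi\mid J]\|_{L^2}\le\|\varphi\|_{L^2}/\sqrt s$. For real $c$, choose $\varphi=\mathbb E[c(J)\mid\theta]-\mathbb Ec(J)$. Then

$$
\|\varphi\|_{L^2}^2=\mathbb E\big[c(J)\,\mathbb E[\varphi\mid J]\big]\le\|c(J)\|_{L^2}\|\varphi\|_{L^2}/\sqrt s.
$$

Squaring the resulting bound and summing over coordinates proves (c). ∎

### B.2 The potential

Let $p$ be a probability vector and $a=(a_i)$ a family of vectors. Write $(au)_i=\langle a_i,u\rangle$ and $\|a\|_p^2=\sum_ip_i\|a_i\|^2$. Define

$$
\psi_p(x)=\log\sum_{i:p_i>0}e^{x_i}-\langle p,x\rangle,\qquad
U_s(p,a)=\inf_{y,\rho}\Big\{\mathbb E_{u\sim\rho}\psi_p(au+y)+\frac{\mathrm{KL}(\rho\|\gamma)}s\Big\}.
$$

The infimum is over real vectors $y=(y_i)$ and probability laws $\rho$.

**Lemma 2.**

*(a) $U_s$ is nonincreasing in $s$, and $\operatorname{Ent}(p)\le U_s(p,a)\le\operatorname{Ent}(p)+\frac12\|a\|_p^2$.*

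*(b) The infimum is attained, with $\rho\propto e^{-s\psi_p(au+y)}\gamma$. If $q(u)$ is the softmax of $au+y$ on the support of $p$, then $\mathbb E_\rho q=p$.*

*(c) The function $a\mapsto U_s(p,a)+\frac12\|a\|_p^2$ is convex.*

*Proof.* Discard the indices with $p_i=0$. The case of one remaining index is trivial.

(a) Monotonicity is immediate. Since $\psi_p$ is a cross-entropy, it is at least $\operatorname{Ent}(p)$. For the upper bound, take $\rho=\gamma$ and $y_i=\log p_i-\|a_i\|^2/2$, and apply Jensen's inequality to the logarithm.

(b) By (F1), minimizing over $\rho$ gives the stated density and the smooth function

$$
V(a,y)=-\frac1s\log\mathbb E_\gamma e^{-s\psi_p(au+y)}.
$$

Adding a constant to all coordinates of $y$ changes nothing, so fix one coordinate at zero. We have $\psi_p(x)\ge(\min_ip_i)(\max_ix_i-\min_ix_i)$. By dominated convergence, $V\to\infty$ as $\|y\|\to\infty$. Hence a minimizer exists, and it satisfies $0=\nabla_yV=\mathbb E_\rho q-p$.

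(c) Consider a direction $(\Delta,e)$ in the variables $(a,y)$. Put

$$
\varphi_i(u)=\langle\Delta_i,u\rangle+e_i,\qquad \chi(u)=\sum_i(q_i(u)-p_i)\varphi_i(u).
$$

The second derivative of $V$ in this direction is

$$
V''=\mathbb E_\rho\operatorname{Var}_q(\varphi)-s\operatorname{Var}_\rho(\chi),\tag{8}
$$

where $\operatorname{Var}_q$ is the variance over $i\sim q(u)$.

The negative log-density of $\rho$ has Hessian $\mathrm{Id}+s\Sigma(u)$, where $\Sigma(u)$ is the covariance matrix of $a_i$ under $i\sim q(u)$. Also $\nabla\chi=\alpha+\omega$, where

$$
\alpha=\sum_iq_i\varphi_i\Big(a_i-\sum_jq_ja_j\Big),\qquad
\omega=\sum_i(q_i-p_i)\Delta_i.
$$

Cauchy–Schwarz gives $\langle v,\alpha\rangle^2\le\langle v,\Sigma v\rangle\operatorname{Var}_q(\varphi)$ for every $v$. Therefore

$$
\begin{aligned}
\langle\nabla\chi,(\mathrm{Id}+s\Sigma)^{-1}\nabla\chi\rangle
&=\max_v\big\{2\langle v,\alpha+\omega\rangle-\|v\|^2-s\langle v,\Sigma v\rangle\big\}\\
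&\le\|\omega\|^2+\operatorname{Var}_q(\varphi)/s.
\end{aligned}\tag{9}
$$

By (F3) and (8), $V''\ge-s\,\mathbb E_\rho\|\omega\|^2$.

When $\Delta=0$, the same calculation gives

$$
s\operatorname{Var}_\rho\Big(\sum_iq_ie_i\Big)\le\mathbb E_\rho\operatorname{Var}_q(e).\tag{10}
$$

This is strict for nonconstant $e$. Indeed, equality in (9) would force the maximizer to be $v=0$, whereas $\operatorname{Var}_q(e)>0$. So $V$ has a positive definite Hessian in the free coordinates of $y$. Its minimizer $y(a)$ is unique and, by the implicit function theorem, smooth.

At $y=y(a)$, part (b) shows that $\omega$ is centered. Applying (10) to each coordinate of $\Delta$ yields

$$
s\,\mathbb E_\rho\|\omega\|^2\le\mathbb E_\rho\sum_iq_i\|\Delta_i\|^2=\|\Delta\|_p^2.
$$

Thus $V''\ge-\|\Delta\|_p^2$ for every $e$. Since $\nabla_yV=0$ at $y(a)$, the second derivative of $U_s(p,a)=V(a,y(a))$ along $\Delta$ equals $V''$ with $e=Dy(a)\Delta$. This proves (c). ∎

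### B.3 One refinement step

**Lemma 3.** *Let $J$ have law $p$, and let $p^Z$ be its conditional law given a finitely valued $Z$. Fix $a$ and $s$. Let $(y,\rho)$ attain $U_s(p,a)$, and put $\kappa=\mathrm{KL}(\rho\|\gamma)$.*

*(a) Suppose the vectors $\Delta_i^Z$ satisfy $\mathbb E[p_i^Z\Delta_i^Z]=0$ for every $i$. Put $d^2=\mathbb E\|\Delta_J^Z\|^2$. For all $\tau\in\mathbb R$ and $s'>0$,*

$$
\mathbb EU_{s'}(p^Z,a+\tau\Delta^Z)\le U_s(p,a)-\frac\kappa s+\frac\kappa{s'}+\frac{\tau^2d^2}2.
$$

*(b) Put $\zeta=\sum_i(p_i^Z-p_i)a_i$ and $b=\mathbb E\|\zeta\|^2$. Let $Y=g+s\zeta/4$, where $g\sim\gamma$ is independent, and put $b'=\mathbb E\|\mathbb E[\zeta\mid Y]\|^2$. Then*

$$
\mathbb EU_s(p^Z,a)\le U_s(p,a)-\frac7{32}sb+\sqrt b\,\Big(\frac s4\sqrt{b'}+\sqrt{2\kappa}\Big).
$$

*Proof.* (a) By Lemma 2(b), $\rho_i=q_i\rho/p_i$ is a probability law for each $i$ in the support of $p$. Since $-\log q_i$ is convex, (F3) applies to $\rho_i$. Let $\Gamma_i$ be its mean.

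For each value of $Z$, test the infimum with the same $\rho$ and with

$$
y_i^Z=y_i-\tau\langle\Gamma_i,\Delta_i^Z\rangle-\tau^2\|\Delta_i^Z\|^2/2.
$$

The argument of $\psi_{p^Z}$ is then $x+t$, where

$$
x=au+y,\qquad t_i=\tau\langle u-\Gamma_i,\Delta_i^Z\rangle-\tau^2\|\Delta_i^Z\|^2/2.
$$

The support of $p^Z$ lies in that of $p$, so

$$
\psi_{p^Z}(x+t)\le\psi_p(x)-\langle p^Z-p,x\rangle+\log\sum_iq_ie^{t_i}-\langle p^Z,t\rangle.
$$

Take $u\sim\rho$ independent of $Z$. The four terms on the right have the following means.

- The first has mean $U_s(p,a)-\kappa/s$.
- The second has mean zero.
- Given $Z$, the third has mean at most $\log\sum_ip_i\mathbb E_{\rho_i}e^{t_i}\le0$, by Jensen's inequality and (F3).
- The fourth, including its sign, has mean $\tau^2d^2/2$, because $\mathbb E[p_i^Z\Delta_i^Z]=0$.

Adding the penalty $\kappa/s'$ proves (a).

(b) Put $\sigma=s/4$ and let $\nu$ be the law of $Y$. Differentiating its density gives $\nabla\log(d\nu/d\gamma)(Y)=\sigma\mathbb E[\zeta\mid Y]$. By (F4) and the triangle inequality,

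$$
W_2(\nu,\rho)\le\sigma\sqrt{b'}+\sqrt{2\kappa}.
$$

Couple $u\sim\rho$ optimally with $Y$, making $u$ conditionally independent of $Z$ given $Y$. Since $\mathbb E\langle Y,\zeta\rangle=\sigma b$,

$$
\mathbb E\langle u,\zeta\rangle\ge\sigma b-\sqrt b\,\big(\sigma\sqrt{b'}+\sqrt{2\kappa}\big).\tag{11}
$$

Let $\rho^Z$ be the conditional law of $u$. By (F2) and data processing,

$$
\mathbb E\,\mathrm{KL}(\rho^Z\|\gamma)=\kappa+I(u;Z)\le\kappa+I(Y;Z)\le\kappa+\sigma^2b/2.\tag{12}
$$

Now test $U_s(p^Z,a)$ with $(y,\rho^Z)$. Using $\psi_{p^Z}(x)\le\psi_p(x)-\langle p^Z-p,x\rangle$, we obtain

$$
\mathbb EU_s(p^Z,a)\le U_s(p,a)-\mathbb E\langle u,\zeta\rangle+\frac{\sigma^2b}{2s}.
$$

Substituting (11) proves (b). ∎

### B.4 Proof of Proposition 1

For $k\ge1$, choose $Z_k$ by applying Lemma 1 conditionally on $\mathcal F_{k-1}$, with $s=s_k$ and $\xi=\xi_{k-1}$. Set $a_{-1}=0$ and $\xi_{-1}=0$. Properties (b) and (c) of that lemma then hold given $\mathcal F_k$ for every $k\ge0$. For $k=0$, they follow from data processing and Jensen's inequality, since $s_0=1$.

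Define

$$
d_k^2=\mathbb E\|a_k(J)-a_{k-1}(J)\|^2,\qquad
\zeta_k=\mathbb E[\xi_k\mid\mathcal F_{k+1}]-\mathbb E[\xi_k\mid\mathcal F_k],\qquad
b_k=\mathbb E\|\zeta_k\|^2.
$$

The sequence $a_k(J)=\mathbb E[A\mid\mathcal F_k,J]$, $k\ge0$, is a martingale. Together with Lemma 1(c), this gives

$$
\sum_{k\ge0}d_k^2\le\mathbb E\|A\|^2,\qquad
\mathbb E\operatorname{Var}(\xi_k-\xi_{k-1}\mid\mathcal F_k)\le\frac{d_k^2}{s_k},\qquad
s_kv_k\le M.\tag{13}
$$

Let $p_k$ be the law of $J$ given $\mathcal F_k$, and put $\Phi_k=\mathbb EU_{s_k}(p_k,a_k)$. Let $\kappa_k$ be the expectation of $\mathrm{KL}(\rho\|\gamma)$ for the optimizer of $U_{s_k}(p_k,a_k)$. By Lemma 2(a), for every $N$,

$$
\Phi_0-\Phi_N\le I(J;\mathcal F_N)+d_0^2/2\le I(\theta;J)+d_0^2/2.\tag{14}
$$

We apply Lemma 3 conditionally on $\mathcal F_k$, with $Z=Z_{k+1}$, $a=a_k$ and $\Delta=a_{k+1}-a_k$. Set $\Delta_i=0$ outside the support of $p_{k+1}$. The martingale property gives the required centering, and the vector $\zeta$ of that lemma is $\zeta_k$.

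**Step 1: the divergences are summable.** Lemma 3(a), with $\tau=1$ and $s'=4s_k$, gives

$$
\Phi_{k+1}\le\Phi_k-\frac{3\kappa_k}{4s_k}+\frac{d_{k+1}^2}2.
$$

Summing and using (13) and (14),

$$
\sum_k\kappa_k/s_k\le4M/3.\tag{15}
$$

**Step 2: the revealed variances are summable.** Let $Y=g+s_k\zeta_k/4$. Given $\mathcal F_k$, the variables $\theta\to Z_{k+1}\to Y$ form a Markov chain. Hence

$$
\mathbb E[\zeta_k\mid\mathcal F_k,Y]=\mathbb E[\xi_k\mid\mathcal F_k,Y]-\mathbb E[\xi_k\mid\mathcal F_k].
$$

As in (12), we also have $I(\theta;Y\mid\mathcal F_k)\le s_k^2b_k/32$. Split $\xi_k=\xi_{k-1}+(\xi_k-\xi_{k-1})$. Lemma 1(b) controls the first part and (13) controls the second, so

$$
\mathbb E\|\mathbb E[\zeta_k\mid\mathcal F_k,Y]\|^2
\le\frac{2I(\theta;Y\mid\mathcal F_k)}{s_k^2}+\frac{2d_k^2}{s_k}
\le\frac{b_k}{16}+\frac{2d_k^2}{s_k}.
$$

Average Lemma 3(b) over $\mathcal F_k$ and apply Cauchy–Schwarz. Then use $xy\le x^2/32+8y^2$ twice:

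$$
\begin{aligned}
\mathbb EU_{s_k}(p_{k+1},a_k)
&\le\Phi_k-\frac5{32}s_kb_k+\sqrt{s_kb_k}\,\Big(\frac{\sqrt2}4d_k+\sqrt{2\kappa_k/s_k}\Big)\\
&\le\Phi_k-\frac3{32}s_kb_k+d_k^2+\frac{16\kappa_k}{s_k}.
\end{aligned}
$$

Lemma 3(a), with $\tau=2$ and $s'=s_k$, gives

$$
\mathbb EU_{s_k}(p_{k+1},a_k+2\Delta)\le\Phi_k+2d_{k+1}^2.
$$

On the support of $p_{k+1}$, the family $a_{k+1}$ is the midpoint of $a_k$ and $a_k+2\Delta$. By Lemma 2(c), its expected potential is at most the average of the last two bounds plus $d_{k+1}^2/2$. Since $U_{s_{k+1}}\le U_{s_k}$,

$$
\Phi_{k+1}\le\Phi_k-\frac3{64}s_kb_k+\frac{d_k^2}2+\frac{3d_{k+1}^2}2+\frac{8\kappa_k}{s_k}.
$$

Summing and using (13) to (15), we conclude that

$$
\sum_ks_kb_k\le\frac{64}3\Big(2M+\frac{32M}3\Big)\le271M.\tag{16}
$$

**Step 3: the two claimed sums.** By the law of total variance and (13),

$$
v_k=b_k+\mathbb E\operatorname{Var}(\xi_k\mid\mathcal F_{k+1})\le b_k+2v_{k+1}+2d_{k+1}^2/s_{k+1}.
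$$

Thus $s_kv_k\le s_kb_k+\frac12s_{k+1}v_{k+1}+\frac12d_{k+1}^2$. Sum over $k<N$ and use $s_Nv_N\le M$. This gives $\frac12\sum_{k<N}s_kv_k\le272M$, proving the first claim.

Finally, Lemma 1(a) gives

$$
I(\theta;Z_{k+1}\mid\mathcal F_k)\le4s_kI(J;Z_{k+1}\mid\mathcal F_k)+16s_k^2b_k.
$$

By the chain rule, $\sum_kI(J;Z_{k+1}\mid\mathcal F_k)\le I(\theta;J)$. Applying the chain rule again and using (16),

$$
\sum_k\frac{I(\theta;\mathcal F_{k+1})}{s_k}
=\frac43\sum_k\frac{I(\theta;Z_{k+1}\mid\mathcal F_k)}{s_k}
\le\frac43(4+16\cdot271)M\le5800M.\qquad∎
$$

## Appendix C. Proof of Theorem 1

### C.1 Proof of (I)

Write the finite set as $\{Q_\vartheta:\vartheta\in\Theta\}$, with $\widehat Q=Q_\theta$ and $w_\vartheta=w(Q_\vartheta)$. Draw $H\sim Q_\theta$. Assume that $K_0=\mathbb E\,\mathrm{KL}(\widehat Q\|P)$ is finite. By (F2), $I(\theta;H)\le K_0$.

**Reduction to a finite index.** Let $D_\vartheta$ be the density of $Q_\vartheta$ with respect to the uniform mixture of these posteriors. Then $0\le D_\vartheta\le|\Theta|$. When $\theta$ has law $\pi$, the coefficient in Definition 1 is

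$$
a_\pi(h)=\frac{\sum_\vartheta\pi_\vartheta D_\vartheta(h)A(Q_\vartheta,h)}{\sum_\vartheta\pi_\vartheta D_\vartheta(h)}.
$$

Fix $\delta>0$. For small enough $\delta'$, the set on which some $D_\vartheta$ lies in $(0,\delta')$ has mass at most $\delta$ under every one of the posteriors. Make this set one cell. Partition its complement into finitely many cells such that, on each cell:

- every $D_\vartheta$ either vanishes or varies by a factor of at most $1+\delta$;
- every $A(Q_\vartheta,\cdot)$ varies by at most $\delta$.

On these cells, $a_\pi$ varies by at most $\delta+((1+\delta)^2-1)\beta$, uniformly in $\pi$. Let $J$ be the cell containing $H$. Given $\varepsilon>0$, we can therefore choose the partition so that

$$
\mathbb E_\pi\big\|a_\pi(H)-\mathbb E_\pi[a_\pi(H)\mid J]\big\|^2\le\varepsilon^2\qquad\text{for every }\pi.\tag{17}
$$

Apply Proposition 1 to $(\theta,J)$ and the vector $\mathbb E[A(Q_\theta,H)\mid\theta,J]$. Here $M\le\beta^2+K_0$. Generate the observations conditionally independently of $(X,H)$ given $\theta$.

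Let $\pi_k$ be the law of $\theta$ given $\mathcal F_k$, and put $e_k=\mathbb E\operatorname{Var}(w_\theta\mid\mathcal F_k)$. The coefficient $a_k(J)$ equals $\mathbb E_{\pi_k}[a_{\pi_k}(H)\mid J]$. Stability under the law $\pi_k$, together with (17) and Jensen's inequality, gives

$$
e_k\le2v_k+2\varepsilon^2.\tag{18}
$$

**Chaining.** Put $\bar X_k=\sum_\vartheta\pi_k(\vartheta)X_{Q_\vartheta}$, so that $\mathbb E\bar X_0=0$. Fix a value of $\mathcal F_{k+1}$ and give $X$ its marginal law. Subgaussian parameters obey the triangle inequality, so $\bar X_{k+1}-\bar X_k$ is then subgaussian with parameter

$$
\sigma_k=\sum_{\vartheta,\vartheta'}\pi_{k+1}(\vartheta)\pi_k(\vartheta')\|w_\vartheta-w_{\vartheta'}\|.
$$

Jensen's inequality and $\mathbb E[\pi_{k+1}\mid\mathcal F_k]=\pi_k$ give $\mathbb E\sigma_k^2\le2e_k$.

Apply (F1) to $s_k(\bar X_{k+1}-\bar X_k)-s_k^2\sigma_k^2/2$, comparing the joint law of $(X,\mathcal F_{k+1})$ with the product of its marginals. Since $I(X;\mathcal F_{k+1})\le I(\theta;\mathcal F_{k+1})$,

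$$
\mathbb E[\bar X_{k+1}-\bar X_k]\le\frac{I(\theta;\mathcal F_{k+1})}{s_k}+s_ke_k.
$$

The same argument applies when the next observation is $\theta$ itself. Optimizing the multiplier then gives $\mathbb E[X_{\widehat Q}-\bar X_N]\le2\sqrt{e_N\log|\Theta|}$.

Sum over $k<N$ and use (18), Proposition 1 and $v_N\le M/4^N$. Let $\varepsilon\to0$ and then $N\to\infty$. We obtain

$$
\mathbb EX_{\widehat Q}\le7000(\beta^2+K_0).
$$

For $t>0$, the rule $tw$ is $t\beta$-stable and the process $tX$ satisfies the corresponding increment condition. Hence $\mathbb EX_{\widehat Q}\le7000(t\beta^2+K_0/t)$. Taking the infimum over $t$ proves (I). ∎

### C.2 Proof of (II)

We use a supersample, as in Steinke and Zakynthinou (2020). Draw i.i.d. examples $z_{j,\sigma}$ for $j\le m$ and $\sigma\in\{\pm1\}$. Draw independent uniform signs $\epsilon_j$ and put $S=(z_{j,\epsilon_j})_j$. With $\phi(Q,z)=f(w(Q,z);z)$, the gap equals $\mathbb EX_{\widehat Q}$, where

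$$
X_Q=\frac1m\sum_j\epsilon_j\big[\phi(Q,z_{j,-1})-\phi(Q,z_{j,1})\big].
$$

Condition on the $2m$ examples and on the learner's internal randomness. Then $\widehat Q$ takes at most $2^m$ values. The concatenated rule

$$
W(Q)=(2m)^{-1/2}\big(w(Q,z_{j,\sigma})\big)_{j,\sigma}
$$

is $\beta$-stable: concatenate the vectors $A$ in the same way and add the inequalities (5).

By Assumption 1 and Hoeffding's lemma, $X_Q-X_{Q'}$ is subgaussian with parameter $2\ell\|W(Q)-W(Q')\|/\sqrt m$. Apply (I) to $\pm\sqrt m\,X/(2\ell)$. Removing the conditioning by Jensen's inequality proves (II). ∎

### C.3 Proof of (III)

The set $\mathcal Q_\kappa$ is separable in total variation, and both risks are continuous in $Q$ by (6). Thus $\sup_{\mathcal Q_\kappa}(\mathcal R-\mathcal R_S)$ is a supremum over a fixed countable set. Applying (II) to approximate maximizers bounds its mean by $C\ell\beta\sqrt{\kappa/m}$. By McDiarmid's inequality, it exceeds its mean by more than $\sqrt{\log(1/\delta)/(2m)}$ with probability at most $\delta$.

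We may assume $\ell\beta>0$, since otherwise the risks do not depend on $Q$. Take a union bound over $j\ge0$, with $\kappa_j=4^j/(\ell\beta)^2$ and $\delta_j=2^{-j-1}\delta$. On the resulting event, every $Q\in\mathcal Q_{\kappa_j}$ satisfies

$$
\mathcal R(Q)-\mathcal R_S(Q)\le C\big(2^j+\sqrt{\log(1/\delta)}\big)/\sqrt m.
$$

The smallest admissible $j$ has $2^j\le1+2\ell\beta\sqrt{\mathrm{KL}(Q\|P)}$, which proves (III). ∎

## Appendix D. Proofs of Theorems 2 to 4

In the first two proofs, $\mathbf Q$ and $H$ are as in Definition 1. We use the identity

$$
\operatorname{Cov}(U,V)=\tfrac12\mathbb E\langle U-U',V-V'\rangle,
$$

where $(U',V')$ is an independent copy of $(U,V)$.

### D.1 Proof of Theorem 2

Take $A(Q,h)=g(Q,h)/\mu$. Write $w=w(\mathbf Q)$, $A=A(\mathbf Q,H)$ and $\xi=\int a\,d\mathbf Q$.

By (3), $-\mu\,\mathbb E[A\mid\mathbf Q]\in B(w)$. Strong monotonicity therefore gives

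$$
\operatorname{Var}(w)\le-\operatorname{Cov}(A,w).
$$

Given $H=h$, the pair $(w,\mu A)$ lies in the graph of the monotone operator $F_h$. Hence $\operatorname{Cov}(A,w\mid H)\ge0$. The law of total covariance yields

$$
\operatorname{Cov}(A,w)\ge\operatorname{Cov}\big(a(H),\mathbb E[w\mid H]\big)=\operatorname{Cov}(a(H),w)=\operatorname{Cov}(\xi,w).
$$

It follows that $\operatorname{Var}(w)\le\sqrt{\operatorname{Var}(\xi)\operatorname{Var}(w)}$, which is (5). ∎

### D.2 Proof of Theorem 3

Let $w_k$ be the iterates for $\mathbf Q$. Define

$$
a_k(H)=\mathbb E[F_H(w_k)\mid H],\qquad \xi_k=\int a_k\,d\mathbf Q,\qquad T_k=w_k-\eta F_H(w_k)+\eta a_k(H).
$$

We have $\mathbb E[T_k\mid H]=\mathbb E[w_k\mid H]$. The Lipschitz assumption gives $\operatorname{Var}(T_k\mid H)\le\Lambda^2\operatorname{Var}(w_k\mid H)$. Since $\Lambda\ge1$, it follows that $\operatorname{Var}(T_k)\le\Lambda^2\operatorname{Var}(w_k)$.

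Now $w_{k+1}=\Pi_{\mathcal W}(\mathbb E[T_k\mid\mathbf Q]-\eta\xi_k)$. Neither projection nor conditional expectation increases variance, so

$$
\sqrt{\operatorname{Var}(w_{k+1})}\le\Lambda\sqrt{\operatorname{Var}(w_k)}+\eta\sqrt{\operatorname{Var}(\xi_k)}.
$$

Put $t_k=\eta\Lambda^{K-1-k}$ and $t=\sum_{k<K}t_k$. Iterating and applying Cauchy–Schwarz gives

$$
\operatorname{Var}(w_K)\le\sum_{k<K}t\,t_k\operatorname{Var}(\xi_k).
$$

This is (5) for $A(Q,h)=\big(\sqrt{t\,t_k}\,F_h(w_k(Q))\big)_{k<K}$, whose norm is at most $Gt$. ∎

### D.3 Proof of Theorem 4

In Appendix C.2, part (I) is applied after conditioning on the supersample. The prior may therefore depend on the supersample. Choose $P=(2m)^{-1}\sum_{j,\sigma}\delta_{z_{j,\sigma}}$. Data processing gives

$$
\mathrm{KL}(\widehat Q\|P)\le\log2+\sum_j\widehat\lambda_j\log(m\widehat\lambda_j).
$$

The rest of that proof is unchanged. ∎

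## Appendix E. Proof of Theorem 5

**(I)** Let $z=(x,y)$, with $x$ uniform on $[m^2]$ and $y$ an independent uniform sign. Let $P$ be uniform on the functions $h:[m^2]\to\{\pm1\}$. Take

$$
c(w;h,z)=-Gh(x)w,\qquad r(w)=\mu w^2/2,\qquad f(w;z)=-\ell yw.
$$

Then $w(Q,z)=\beta\int h(x)\,Q(dh)$, and every population risk is zero.

With probability at least $1/2$, the sampled inputs are distinct. In that case put $t=\min\{1,\sqrt{\kappa/m}\}$. Choose the product posterior under which $h(x_j)$ has mean $ty_j$ and all other coordinates have mean zero. Its divergence is at most $mt^2\le\kappa$, and its empirical risk is $-\ell\beta t$. Otherwise choose $P$, whose empirical risk is zero.

**(II)** Let $z=(x,y)$, with $x$ uniform on $[N]$ and $y$ independent and uniform on $\{\pm1\}^N$. Give example $z$ the training cost $-Gw_x$, and take $r(w)=\mu\|w\|^2/2$ on $\mathbb R^N$. The outputs lie in the probability simplex scaled by $\beta$. On this set define

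$$
f(w;z)=-\ell\sum_iy_i\,(w_i-\beta/2)_+.
$$

At most one term is active at any point, so $f$ is $\ell$-Lipschitz there. Every population risk is zero.

Call $i$ *frequent* if at least $m/(2N)$ examples have $x=i$. The number $N'$ of frequent values is at least one. The Paley–Zygmund inequality gives $\mathbb EN'\ge N/8$, and hence $\mathbb P(N'\ge N/16)\ge1/16$.

Choose the frequent $i$ with the largest sample mean of $y_i$, and weight the examples with $x=i$ uniformly. The weights are at most $2N/m$, and the output is $\beta$ times the $i$th basis vector. Given the inputs, the gap is $\ell\beta/2$ times the expected maximum of $N'$ independent averages of $m$ uniform signs. For $N'\le m$, this expectation is at least $C^{-1}\sqrt{\log N'/m}$, by the standard lower bound on binomial tails. Since $N\ge32$, the claim follows.

**(III)** Use the data and loss of (I) with $\ell=1$. Let $\mathcal T$ be the set of functions $\tau:[m^2]\to\{\pm1\}$, and let $P$ be uniform on $\mathcal H=\{\pm1\}^{\mathcal T}$. Put $Q_\tau=P(\cdot\mid h_\tau=1)$.

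Each $Q_\tau$ has divergence $\log2$, and $\|Q_\tau-Q_{\tau'}\|_1=1$ for $\tau\ne\tau'$. Thus $w(Q_\tau,z)=\tau(x)$ is $2$-Lipschitz in the posterior. It extends to all posteriors with the same constant by McShane's theorem.

Choose $\tau$ to minimize empirical risk. This risk is always nonpositive, and it equals $-1$ when the inputs are distinct. Every population risk is zero, so the gap is at least $1/2$. ∎
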